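# One Point per Curve Is Enough: Dimension-free Change-point Detection for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ random functions with a piecewise constant mean, each measured with noise at $n$ points. Existing guarantees for locating the change-points require smooth means and worsen with the dimension of the domain. They match those for fully observed curves only when $n$ is a power of $T$. We show that, for jumps measured in $\mathcal L_2$, all three features come from the sampling design. We propose Zipf panel segmentation (ZPS), which draws random sites once and revisits the $j$th site with frequency proportional to $1/j$. It works on any domain, needs no smoothness, and allows dependent noise with two moments. When the spacing is of order $T$, it detects jumps of size $\kappa$ once $R=\kappa^2T/(1+n^{-1}\log^2T)$ exceeds a constant. It localises them within order $\kappa^{-2}\{1+\log T/(n\log R)\}$. Thus one point per curve attains the rate $\kappa^{-2}$ of fully observed curves whenever $R$ is a positive power of $T$. Matching lower bounds, logarithms included, hold over all designs, even those that react to past responses. For independent curves we also obtain the exact rates with a growing number of change-points.

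## 1 Introduction

Temperature fields, brain images and pollution maps are functions recorded repeatedly over time, usually at a limited number of locations. Finding the times at which their mean changes is a basic task. For completely observed curves it has a well-developed theory (e.g. Berkes et al., 2009; Aue et al., 2018).

In this paper, we ask how much of each curve must be seen for this task. Let $(\mathcal D,\mu)$ be any probability space, and suppose that

$$y_{t,i}=f_t(x_{t,i})+\xi_t(x_{t,i})+\delta_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,n. \tag{1}$$

Here $x_{t,i}\in\mathcal D$ are the sampling points, $f_t$ is the mean, $\xi_t$ is functional noise and $\delta_{t,i}$ is measurement error. The times $t$ with $f_t\ne f_{t+1}$ are the change-points $\eta_1<\dots<\eta_K$. We put $\eta_0=0$ and $\eta_{K+1}=T$.

Madrid Padilla et al. (2022) studied (1) with $r$-smooth means on $[0,1]^d$ and independent sampling points. For jumps of supremum norm $\kappa_\infty$, their localisation bound is $\kappa_\infty^{-2}\{1+T^{d/(2r+d)}n^{-2r/(2r+d)}\}$, up to logarithms. Its phase transition at $n\asymp T^{d/(2r)}$ parallels that of mean estimation (Cai and Yuan, 2011). Cai and Hu (2024) found the same transition for $\mathcal L_2$ and $\mathcal L_\infty$ statistics when $d=1$. Xue et al. (2024) treated covariance changes in fragmented curves.

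These works leave three questions open. Firstly, their methods estimate functions, although the target is a few integers, so it is unclear whether smoothness is needed. Secondly, their rates deteriorate quickly with $d$. Lastly, they take the design as given, so they do not say what a budget of $n$ measurements per curve can achieve. Our answers are as follows.

- We introduce a non-adaptive design and a linear-time estimator whose guarantees depend neither on the domain nor on any smoothness (Theorem 1). Every $x_{t,i}$ still has law $\mu$. Only the joint law of the points changes.
- We prove that the detection boundary and the localisation error are optimal up to constants, jointly over all designs and estimators (Theorem 2). Neither adaptive sampling nor Hölder smoothness improves them. Phase transitions occur at logarithmic values of $n$.
- We show that the standard designs are polynomially worse (Proposition 1).
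- We identify $\mathcal L_2$ as the critical norm (Theorem 3). For $\mathcal L_p$ jumps with $p<2$, one point per curve loses only a constant factor. For $p>2$, no design removes the dimension.

Several ingredients have precedents. Examining many random items coarsely and a few precisely is the work investment strategy of Levin (1987); see also Berman et al. (2014). Its closest form to ours is the precision sampling of Andoni et al. (2011), and our detection step adapts that idea. Wang et al. (2022) study replication of random arms for estimating functionals in bandit problems. Revisit designs are common in environmental monitoring (Urquhart and Kincaid, 1999). Liu et al. (2026) and Doss and Zhu (2026) use adaptive sensing for the different problem of online detection. To our knowledge, the dimension-free change-point guarantees, the localisation rate and the lower bounds over all designs are new.

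**Notation and definition.** We write $\|\cdot\|_p$ for the $\mathcal L_p(\mu)$ norm and $[y]_A=\max\{-A,\min(y,A)\}$. For $r>0$, a function on $[0,1]^d$ belongs to $\mathcal H^r$ if, at every $x_0$, it differs from its Taylor polynomial of degree $\lceil r\rceil-1$ by at most $|x-x_0|^r$. The class $\mathcal H^0$ contains all measurable functions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

## 2 Zipf panel segmentation

### 2.1 Problem formulation

A *design* chooses the points $x_{t,i}$ in lexicographic order. Each is a measurable function of the earlier responses and of a random seed independent of the noise. The design is *non-adaptive* if it uses only the seed. Write $\varepsilon_{t,i}(x)=\xi_t(x)+\delta_{t,i}$, which we take to be jointly measurable.

**Assumption 1.**

**a.** (Mean functions) The $f_t$ are measurable and $|f_t|\le1$. All spacings $\eta_{k+1}-\eta_k$, $0\le k\le K$, are at least $\Delta\in\mathbb N$. The jump sizes $\kappa_k=\|f_{\eta_k+1}-f_{\eta_k}\|_2$ are at least $\kappa\in(0,2]$.

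**b.** (Tails) There are random variables $U_{t,i}\ge\sup_x|\varepsilon_{t,i}(x)|$ with $\mathbb EU_{t,i}^2\le\sigma^2$.

**c.** (Temporal dependence) For all $x$, $i$ and $s<s'$,
$$\mathbb E\max_{s<v\le s'}\Big|\sum_{t=s+1}^v\varepsilon_{t,i}(x)\Big|^2\le4\sigma^2(s'-s).$$

For centred noise that is independent over $t$, **c** follows from **b** by Doob's inequality. Appendix E shows that the dependent, heavy-tailed noise of Madrid Padilla et al. (2022) is also covered. Dependence within a curve is unrestricted.

### 2.2 Panel-based change-point detection

A jump of size $\kappa$ may have height $\kappa\sqrt j$ on a set of measure $1/j$, with $j$ unknown. About $j$ random sites are needed to hit this set. Up to a logarithm, each then needs only $1/(j\kappa^2)$ visits. Visiting site $j$ with frequency proportional to $1/j$ serves all these cases at once.

**Definition 1** (Zipf panels). Given a positive integer $B$, let
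$$m=\Delta/B,\qquad b=\lfloor m/5\rfloor,\qquad H=\sum_{j=1}^b\frac1j,\qquad w_j=\frac1{jH}\quad(1\le j\le b).$$
Curve $t$ belongs to panel $t \bmod B$. Each panel draws its own sites $Z_1,\dots,Z_b$ from $\mu$. For each $(t,i)$, draw a label $J_{t,i}$ from $(w_j)$ and set $x_{t,i}=Z_{J_{t,i}}$, using the sites of the panel of $t$. All draws are independent.

Split time into blocks $\mathcal I_l=((l-1)Bb,\,lBb]$, each containing $b$ curves from every panel. The following statistics are computed within one panel, and sums over $t$ include only that panel's curves. Given constants $C_u$ and $C_0$, define tolerances and clipped site means by

$$u^2=\frac{C_u}{b}\Big(1+\frac{H^2}{n}\Big),\qquad u_j=u\sqrt j,\qquad F_{l,j}=\frac1{nbw_j}\sum_{t\in\mathcal I_l}\sum_{i=1}^n\mathbf 1\{J_{t,i}=j\}\,[y_{t,i}]_{C_0/u_j}.$$

Clipping is a standard protection against heavy tails (e.g. Bubeck et al., 2013). The panel *votes* for block $l$ if $|F_{l+1,j}-F_{l-1,j}|\ge8u_j$ for some $j$.

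To locate a change in $\mathcal I_l\cup\mathcal I_{l+1}$, the panel learns a score from the two surrounding blocks. Let $\widehat g_j=F_{l+2,j}-F_{l-1,j}$ if this has absolute value at least $8u_j$, and let $\widehat g_j=0$ otherwise. With $\widehat c_j=(F_{l+2,j}+F_{l-1,j})/2$, put

$$G_t=\frac1n\sum_{i=1}^n\widehat g_{J_{t,i}}\big(y_{t,i}-\widehat c_{J_{t,i}}\big),\qquad \widetilde\eta_l\in\operatorname*{arg\,min}_{v\in\mathcal I_l\cup\mathcal I_{l+1}}\ \sum_{(l-1)Bb<t\le v}G_t. \tag{2}$$

> **Algorithm 1: Zipf panel segmentation (ZPS).**
>
> **Input:** data sampled as in Definition 1, and constants $C_u,C_0$.
>
> 1. For $2\le l\le\lfloor T/(Bb)\rfloor-2$, flag $l$ if more than half of the panels vote for it.
> 2. For each flagged $l$ such that $l-1$ is not flagged, record the lower median of the $B$ values of $\widetilde\eta_l$.
>
> **Output:** the recorded values $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$.

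The algorithm takes $O(nT)$ operations. It uses the labels of the sites and never their positions.

## 3 Main Results

### 3.1 Assumptions and theory

With $m=\Delta/B$, define

$$R(\kappa)=\frac{\kappa^2m}{1+n^{-1}\log^2m},\qquad \mathcal E(\kappa)=\frac{B}{\kappa^2}\Big\{1+\frac{\log m}{n\log R(\kappa)}\Big\},\qquad B_\alpha=\Big\lceil\log\frac{12T}{\alpha\Delta}\Big\rceil .$$

**Assumption 2** (Signal-to-noise ratio). $R(\kappa)\ge C_{\rm SNR}$ for a sufficiently large constant $C_{\rm SNR}$.

**Theorem 1.** *Let $\alpha\in(0,1)$ and consider either of the following cases.*

**a.** *$T/\Delta\le\bar K$ and $B=1$.*

**b.** *The noise is centred and independent over $t$, and $B=B_\alpha$.*

*There are constants $C_u,C_0,C_{\rm SNR},C$ such that, under Assumptions 1 and 2, ZPS satisfies*
$$\mathbb P\big\{\widehat K=K;\ |\widehat\eta_k-\eta_k|\le C\,\mathcal E(\kappa_k),\ k=1,\dots,K\big\}\ge1-\alpha .$$
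*The constants depend only on $(\sigma,\alpha,\bar K)$ in case **a**, and only on $\sigma$ in case **b**.*

For lower bounds we use the *Gaussian model*. Here $\mu$ is Lebesgue measure on $[0,1]^d$, each $\xi_t$ is a constant function $\zeta_t$, and all $\zeta_t,\delta_{t,i}$ are independent standard normal. We assume $T\ge3\Delta$. A mean sequence is *admissible* if it satisfies Assumption 1**a** and every $f_t$ is in $\mathcal H^r$. Designs and estimators may depend on $\kappa$, $\Delta$ and $r$.

**Theorem 2.** *There is an absolute constant $\alpha_0>0$, and for each $r\ge0$ and $d\ge1$ a constant $c>0$, with the following property. Let $0<\alpha\le\alpha_0$, $B=B_\alpha$ and $\kappa\le B^{-2r/d}$. Put*
$$\epsilon=\Delta/2\ \text{ if } R(\kappa)\le c,\qquad\qquad \epsilon=c\,\mathcal E(\kappa)\ \text{ if } R(\kappa)\ge e.$$
*In either case, for every design and estimator in the Gaussian model, some admissible mean sequence has*
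$$\mathbb P\big\{\widehat K=K;\ \max_k|\widehat\eta_k-\eta_k|<\epsilon\big\}<1-\alpha .$$

Thus $R(\kappa)\asymp1$ is the detection boundary, and above it $\mathcal E(\kappa)$ is the minimax localisation error over all designs. The upper restriction on $\kappa$ is only logarithmic in $T/(\alpha\Delta)$. Without smoothness it reads $\kappa\le1$.

The next result shows that the usual designs cannot attain these rates.

**Proposition 1.** *Let $r>0$. There is $c=c(r,d)>0$ such that the following holds for $\kappa\le c$. Suppose that a non-adaptive design in the Gaussian model satisfies one of these conditions.*

**a.** *The grids of different curves are independent, and $n\Delta\le c\kappa^{-2-d/(2r)}$.*

**b.** *All curves share one possibly random grid, and $n\le c\kappa^{-2d/(2r+d)}$.*

*Then every estimator has $\mathbb P(\widehat K\ne K)\ge1/4$ for some admissible mean sequence.*

Case **a** includes all deterministic designs. Finally, we vary the norm.

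**Theorem 3.** *Measure the jumps in Assumption 1**a** by $\|\cdot\|_p$.*

**a.** *Let $1\le p<2$ and $T/\Delta\le\bar K$. Run ZPS with $B=1$, $w_j\propto j^{-2/p}\log(2j)$ and $u_j=(C_u/b)^{1/2}j^{1/p}$. If Assumption 1 holds and $\kappa^2\Delta\ge C_{\rm SNR}$, then for every $n\ge1$ the conclusion of Theorem 1 holds with $\kappa_k^{-2}$ in place of $\mathcal E(\kappa_k)$. The constants depend only on $(p,\sigma,\alpha,\bar K)$.*

**b.** *Let $2<p\le\infty$ and $r>0$. There is $c=c(p,r,d)>0$ such that, if $\kappa\le c$ and*
$$n\Delta\le c\,\kappa^{-(2r+d)/(r+d/p)}\log(1/\kappa),$$
*then for every design and estimator in the Gaussian model, some admissible mean sequence has $\mathbb P\{\widehat K=K;\ \max_k|\widehat\eta_k-\eta_k|<\Delta/2\}\le7/8$.*

### 3.2 Discussions on Zipf panel segmentation (ZPS)

In this subsection $\Delta\asymp T$ and $\alpha$ is fixed.

**From sparse to dense regimes.** Fully observed curves have detection boundary $\kappa^2\asymp1/T$ and localisation error $\kappa^{-2}$, as in the scalar problem (Verzelen et al., 2023). The designs compare as follows.

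| Design | Smallest detectable $\kappa^2$ at $n=1$ | $n$ needed to detect $\kappa^2\asymp1/T$ |
|---|---|---|
| Common grid | $\gtrsim1$ | $\gtrsim T^{d/(2r+d)}$ |
| Independent or deterministic grids | $\gtrsim T^{-4r/(4r+d)}$ | $\gtrsim T^{d/(4r)}$ |
| Zipf panels (optimal) | $\asymp T^{-1}\log^2T$ | $\asymp\log^2T$ |

**Phase transitions.** Detection reaches its dense rate at $n\asymp\log^2T$. Localisation does so earlier, at $n\asymp\log T/\log R(\kappa)$. If $\kappa^2T\ge T^\beta$ for any fixed $\beta>0$, the second threshold is a constant, and $n=1$ already gives error $O(\kappa^{-2})$.

**The supremum norm.** For $p=\infty$, Theorem 3**b** shows that no design removes the term $T^{d/(2r+d)}n^{-2r/(2r+d)}$ from the signal-to-noise condition of Madrid Padilla et al. (2022). The hard case is a narrow spike with very little $\mathcal L_2$ energy.

Bounded Hölder functions satisfy the interpolation inequality $\|g\|_2^2\gtrsim\|g\|_\infty^{2+d/r}$. Hence at $n=1$, Theorem 1 recovers their condition and rate up to logarithms. For jumps with $\|g\|_2\asymp\|g\|_\infty$, it gains a factor $T^{d/(2r+d)}$ in both, again up to logarithms. For large $n$ and narrow spikes, their condition can be weaker than ours.

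**Covariance changes.** Suppose the curves are independent and centred, with covariance functions bounded by one. Suppose also that $\xi_t,\delta_{t,1},\delta_{t,2}$ are independent and centred, and that $\sup_x|\xi_t(x)|$ and $\delta_{t,i}$ have bounded fourth moments. Then $y_{t,1}y_{t,2}$ is one noisy evaluation of the covariance function on $(\mathcal D^2,\mu\otimes\mu)$. Our proofs use the noise only through Assumption 1**b** and **c**. So with two points per curve, Theorem 1 gives the same rates for covariance changes measured in Hilbert–Schmidt norm.

## 4 Conclusion

We have determined the minimax rates for $\mathcal L_2$ change-points when the statistician chooses where the curves are measured. Sparse observation then costs at most logarithmic factors, on any domain.

The results require that sites can be revisited, and ZPS needs a lower bound on the spacing and an upper bound on the noise level. The sharp dependence on $T/\Delta$ is proved only for independent curves. We have not optimised constants or run numerical experiments. Tuning ZPS from the data is a natural next step.

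## References

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*. arXiv:1011.1263.

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80, 509–529.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71, 927–946.

Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-testing. *STOC*.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59, 7711–7717.

Cai, L. and Hu, Q. (2024). From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

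Doss, C. R. and Zhu, Q. (2026). Active sampling for change-point detection. arXiv:2612.02773.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Levin, L. A. (1987). One-way functions and pseudorandom generators. *Combinatorica* 7, 357–363.

Liu, P., Guo, J., Wang, Z., Zhang, X. and Chen, N. (2026). FAST: functional adaptive sensing and testing for quickest change detection. arXiv:2611.22581.

Madrid Padilla, C. M., Wang, D., Zhao, Z. and Yu, Y. (2022). Change-point detection for sparse and dense functional data in general dimensions. arXiv:2205.09252.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Urquhart, N. S. and Kincaid, T. M. (1999). Designs for detecting trend from repeated surveys of ecological resources. *J. Agric. Biol. Environ. Stat.* 4, 404–414.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.

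Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*. arXiv:2211.01743.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci.* 102, 14150–14154.

Xue, G., Xu, H. and Yu, Y. (2024). Change point localisation and inference in fragmented functional data. arXiv:2405.05730.

# Appendices

## A Proof of Theorem 1

We use Lemmas 1–3 of Appendix B. Put $\gamma=\alpha/(48\bar K)$ in case **a** and $\gamma=1/128$ in case **b**. In both cases Assumption 1**c** holds along the times of each panel; in case **b** this is Doob's inequality.

**Step 1: constants.** Take $C_0=12(1+\sigma)^2/\gamma$. We have $bu_j^2\ge C_uj$ and $nbw_ju_j^2\ge C_uH\ge C_u\log(2j)/2$. So condition (3) below holds for a large enough $C_u\ge4$.

Since $\kappa\le2$, Assumption 2 gives $m\ge C_{\rm SNR}/4$. Therefore $m/10\le b\le m/5$, $H\asymp\log m$, and $\rho_k=\kappa_k^2/u^2\asymp R(\kappa_k)/C_u$. Choose $C_{\rm SNR}$ so large that
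$$\rho_k\ge\max\{R(\kappa_k)^{1/2},\,10^5,\,\gamma^{-16}\}.$$

Let $\mathcal I_{l_k}$ contain $\eta_k$. As $5Bb\le\Delta$, we have $l_1\ge5$, $l_{k+1}-l_k\ge5$ and $l_K+4\le\lfloor T/(Bb)\rfloor$.

**Step 2: one panel.** Each of the following errors has probability at most $4\gamma$.

(i) *Voting for a given $l$ with $|l-l_k|\ge2$ for all $k$.* The mean is the same throughout blocks $l-1$ and $l+1$. By Lemma 1, with probability at least $1-2\gamma$, all differences $|F_{l+1,j}-F_{l-1,j}|$ are at most $2u_j$.

(ii) *Not voting for a given $l_k$.* By Lemma 3, with probability at least $1-\gamma$ the jump has absolute value at least $10u_j$ at some site $Z_j$. The panel then votes for $l_k$ unless the conclusion of Lemma 1 fails on block $l_k-1$ or $l_k+1$.

(iii) *Having $|\widetilde\eta_l-\eta_k|\ge BL_k$ for a given $k$ and $l\in\{l_k-1,l_k\}$*, where $L_k=\lceil C'\mathcal E(\kappa_k)/B\rceil$. Apply Lemmas 2 and 3 with $Q_0=\kappa_k^2\log\rho_k/(4H)$. The probability is at most
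$$3\gamma+\frac{C_\sigma}{L_k\kappa_k^2}\Big(\frac{4H}{n\log\rho_k}+8\Big),$$
which is at most $4\gamma$ for large $C'$.

**Step 3: voting.** Step 2 lists at most $T/(Bb)+2K\le12T/\Delta$ errors. In case **a**, none occurs with probability at least $1-\alpha$.

In case **b**, the panels are independent. A given error is made by at least half of them with probability at most $2^B(4\gamma)^{B/2}=8^{-B/2}\le e^{-B}$. So with probability at least $1-\alpha$, each error is made by fewer than half of the panels.

**Step 4: the output.** On the event of Step 3, the flagged set contains every $l_k$ and lies in $\bigcup_k\{l_k-1,l_k,l_k+1\}$. The algorithm therefore records exactly one value for each $k$, from some $l\in\{l_k-1,l_k\}$. More than half of the panel estimates are within $BL_k$ of $\eta_k$, and so is their median. Since $\mathcal E(\kappa_k)/B\ge1/4$, we have $BL_k\le(C'+4)\mathcal E(\kappa_k)$. ∎

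## B Deviation bounds related to panels

This appendix concerns one panel, along whose times Assumption 1**c** holds. Lemmas 1 and 2 allow any probabilities $w_j$ and tolerances $u_j$ such that

$$bu_j^2\ge C_1j,\qquad nbw_ju_j^2\ge C_1\log(2j),\qquad 1\le j\le b. \tag{3}$$

Here $\gamma\in(0,1)$, $C_0=12(1+\sigma)^2/\gamma$, and $C_1=C_1(\sigma,\gamma)$ is sufficiently large.

**Lemma 1.** *If $f_t=f$ throughout $\mathcal I_l$, then $\mathbb P\{|F_{l,j}-f(Z_j)|\le u_j\text{ for all }j\}\ge1-\gamma$.*

*Proof.* Let $\bar\varepsilon(x)$ be the average of $\varepsilon_{t,i}(x)$ over the panel's $nb$ pairs $(t,i)$ in the block. Then $\mathbb E\bar\varepsilon(x)^2\le4\sigma^2/b$. The sites are identically distributed and independent of the noise, so
$$\sum_j\mathbb P\{|\bar\varepsilon(Z_j)|>u_j/4\}\le\sum_{j\ge1}\mathbb P\{16b\,\bar\varepsilon(Z_1)^2/C_1>j\}\le64\sigma^2/C_1\le\gamma/3.$$

Put $V=C_0/4$. By Markov's inequality, the block average of $(1+U_{t,i})^2$ is at most $V$ with probability at least $1-\gamma/3$. Condition on the sites and on a noise realisation with this property, so that only the labels are random.

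Since $|y-[y]_A|\le y^2/A$, the conditional mean of $F_{l,j}$ is within $u_j/4$ of $f(Z_j)+\bar\varepsilon(Z_j)$. Its conditional variance is at most $V/(nbw_j)$. Its centred summands are independent and bounded by $4V/(u_jnbw_j)$. By Bernstein's inequality, a deviation larger than $u_j/2$ has probability at most
$$2\exp\{-nbw_ju_j^2/(14V)\}\le2(2j)^{-C_1/(14V)}.$$
For large $C_1$, these bounds sum to at most $\gamma/3$. ∎

For a jump function $g=f_{\eta+1}-f_\eta$, write $g_j=g(Z_j)$ and
$$Q=\sum_jw_jg_j^2\,\mathbf 1\{|g_j|\ge10u_j\},\qquad \bar w=\sum_jw_j\mathbf 1\{|g_j|\ge6u_j\}.$$

**Lemma 2.** *Suppose that $\eta\in\mathcal I_l\cup\mathcal I_{l+1}$ is the only change-point in blocks $l-1,\dots,l+2$. For every $Q_0>0$ and integer $L\ge1$,*
$$\mathbb P(|\widetilde\eta_l-\eta|\ge BL)\le2\gamma+\mathbb P(Q<Q_0)+\frac{C_\sigma}{LQ_0}\Big(\frac1n+\mathbb E\bar w\Big),$$
*where $C_\sigma$ depends only on $\sigma$.*

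*Proof.* **Step 1: the drift.** Let $\mathcal G$ be generated by the sites, all the noise, and the labels in blocks $l-1$ and $l+2$. Let $\mathcal A\in\mathcal G$ be the event that $Q\ge Q_0$ and the conclusion of Lemma 1 holds on both blocks. We work on $\mathcal A$.

If $\widehat g_j\ne0$, then $|g_j|\ge6u_j$ and $|\widehat g_j|\le4|g_j|/3\le8/3$. If $|g_j|\ge10u_j$, then $|\widehat g_j|\ge4|g_j|/5$. Hence $\widehat Q=\sum_jw_j\widehat g_j^2\ge Q_0/2$.

When $\widehat g_j\ne0$, the quantity $f_t(Z_j)-\widehat c_j$ is within $u_j\le|\widehat g_j|/8$ of $\widehat g_j/2$ for $t>\eta$, and of $-\widehat g_j/2$ for $t\le\eta$. In particular, its absolute value is at most 2. With $\varepsilon_t=n^{-1}\sum_i\varepsilon_{t,i}$, decompose
$$G_t=\sum_jw_j\widehat g_j\{f_t(Z_j)-\widehat c_j\}+\sum_jw_j\widehat g_j\varepsilon_t(Z_j)+\{G_t-\mathbb E(G_t\mid\mathcal G)\}. \tag{4}$$
The first term is at least $3\widehat Q/8$ for $t>\eta$, and at most $-3\widehat Q/8$ for $t\le\eta$.

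Let $t_1<t_2<\cdots$ be the panel times after $\eta$ in $\mathcal I_l\cup\mathcal I_{l+1}$. If $\widetilde\eta_l\ge\eta+BL$, then (2) gives $\sum_{h\le N}G_{t_h}\le0$ for some $N\ge L$. The average of the second or the third term of (4) over $t_1,\dots,t_N$ then has absolute value at least $\widehat Q/8$.

If $\widetilde\eta_l\le\eta-BL$, the same conclusion holds with the panel times listed backwards from $\eta$. The bounds below apply in both directions.

**Step 2: the second term.** Let $M_j=\max_{N\ge L}|N^{-1}\sum_{h\le N}\varepsilon_{t_h}(Z_j)|$. A backward sum is a difference of two forward sums. Splitting $N$ into dyadic ranges therefore gives, in either direction,
$$\mathbb E(M_j^2\mid Z_1,\dots,Z_b)\le\sum_{q\ge0}\frac{16\sigma^22^{q+1}L}{(2^qL)^2}=\frac{64\sigma^2}{L}.$$
By Cauchy–Schwarz, the averages of the second term are bounded by $(\widehat Q\,\Xi)^{1/2}$, where $\Xi=\sum_jw_jM_j^2\mathbf 1\{|g_j|\ge6u_j\}$. They can reach $\widehat Q/8$ only if $\Xi\ge Q_0/128$. By Markov's inequality, this has probability at most $2^{13}\sigma^2\mathbb E\bar w/(LQ_0)$. No independence between $\widehat g$ and the noise is used.

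**Step 3: the third term.** Given $\mathcal G$, these terms are independent and centred, with variances at most $\widehat Q\,n^{-2}\sum_i(2+U_{t,i})^2$. By the Hájek–Rényi inequality, the conditional probability that one of their averages reaches $\widehat Q/8$ is at most
$$\frac{128}{Q_0}\sum_h\frac{n^{-2}\sum_i(2+U_{t_h,i})^2}{\max(h,L)^2}.$$
The expectation of this is at most $256(2+\sigma)^2/(nLQ_0)$. Adding the bounds for both directions to $\mathbb P(\mathcal A^c)$ completes the proof. ∎

The next lemma shows that the information collected by a Zipf panel is bounded below in terms of $\|g\|_2$ alone.

**Lemma 3.** *Take $w_j=1/(jH)$ and $u_j=u\sqrt j$, with $bu^2\ge4$. If $|g|\le2$ and $\rho=\|g\|_2^2/u^2\ge10^5$, then*
$$\mathbb P\Big\{Q<\frac{\|g\|_2^2\log\rho}{4H}\Big\}\le\rho^{-1/16},\qquad \mathbb E\bar w\le\frac{2\log\rho}{H}.$$

*Proof.* For $v\ge u^2$ we have $g^2/v\le b$, so
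$$\sum_{j\le b}\mathbb P(g_j^2\ge jv)=\mathbb E\lfloor g_1^2/v\rfloor\ge\|g\|_2^2/v-1. \tag{5}$$
The variables $Y_j=\{\min(g_j^2/j,\|g\|_2^2)-100u^2\}_+$ are independent and lie in $[0,\|g\|_2^2]$. Also $HQ\ge\sum_jY_j$. Integrating (5) over $100u^2\le v\le\|g\|_2^2$ gives
$$\mathbb E\sum_jY_j\ge\|g\|_2^2\{\log(\rho/100)-1\}\ge\tfrac12\|g\|_2^2\log\rho .$$
By Chernoff's bound, the sum falls below half its mean with probability at most $\exp\{-(\log\rho)/16\}$.

For the second claim, Markov's inequality gives $H\,\mathbb E\bar w\le\sum_jj^{-1}\min(1,\rho/j)\le3+\log\rho\le2\log\rho$. ∎

## C Proof of Theorem 2

The following reductions apply to all our lower bounds. We may remove either noise component, since a procedure can simulate it and add it back. When bounding a Bayes risk we may also fix the seed.

If $\omega$ is a fair bit and the data have law $P_\omega$, every estimator of $\omega$ errs with probability at least
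$$\tfrac14\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ge\tfrac14e^{-\mathrm{KL}(P_0\|P_1)}; \tag{6}$$
see Tsybakov (2009, Chapter 2).

Fix a smooth nonzero $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$. When $M$ is the $d$th power of an integer, divide $[0,1]^d$ into $M$ congruent cells. Let $\psi_j$ be $\psi$ rescaled to cell $j$, so that $\|\psi_j\|_p=M^{-1/p}\|\psi\|_p$. By scaling, there is $c_\psi\in(0,1/8]$ such that
$$\max_{1\le j\le M}|v_j|\le c_\psi M^{-r/d}\quad\Longrightarrow\quad v_0+\sum_jv_j\psi_j\in\mathcal H^r\ \text{ for every constant } v_0. \tag{7}$$

### C.1 A bound for arbitrary adaptive designs

**Lemma 4.** *Fix a function $f_0$, an integer $L\ge1$, and numbers $0<a\le1$, $0<\pi\le1/2$ and $\tau\ge a^{-2}$. Let $\omega,\theta_1,\dots,\theta_M$ be independent fair bits. Independently, let $A$ contain each cell with probability $\pi$, independently across cells. Obtain $\theta'$ from $\theta$ by flipping the bits in $A$.*

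*Let the mean be $f_0+a\sum_j\theta_j\psi_j$ up to time $\Delta+\omega L$, and $f_0+a\sum_j\theta_j'\psi_j$ afterwards. Let the errors be independent standard normal. For any design, let $N_j$ and $N_j'$ count the visits to cell $j$ during $(0,\Delta]$ and $(\Delta,\Delta+L]$, and put*
$$\Gamma=\pi\sum_j\mathbf 1\{N_j+N_j'\ge\tau\}\min(1,a^2N_j').$$
*Then every estimator of $\omega$ errs with probability at least*
$$\tfrac14\exp\big\{-6M\pi^2e^{2\tau a^2}-10\,\mathbb E(\Gamma\mid\omega=1)\big\}.$$

*Proof.* By Jensen's inequality it suffices to treat a fixed seed. Call the two time intervals the first and second periods, and let $D$ be their data. A cell is *heavy* if $N_j\ge\tau$ and *light* otherwise. This is determined by the first period.

After the second period, reveal $\theta'$ and which heavy cells belong to $A$. Later data then carry no further information about $\omega$. Let $P_\omega$ be the law of $D$ and the revealed variables. Expectations below are taken under $\omega=1$, where $A$ is independent of $(D,\theta)$.

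**Step 1: factorisation.** Let $W_j$ be the likelihood ratio of $1-\theta_j$ against $\theta_j$ from the first-period observations in cell $j$. Define $W_j'$ likewise from the second period. Put $X_j=W_jW_j'$ and $\phi(w)=\log(1-\pi+\pi w)$.

The likelihood of $D$ factorises over cells, even for an adaptive design. Also, $\theta'$ is uniform and independent of $A$. Summing out the unrevealed part of $A$ gives $dP_0/dP_1=\prod_j\varrho_j$, with $\varrho_j$ as follows.

| | $j\notin A$ | $j\in A$ |
|---|---|---|
| heavy | $1$ | $W_j'$ |
| light | $e^{\phi(W_j)-\phi(X_j)}$ | $e^{\phi(1/W_j)-\phi(1/X_j)}$ |

Put $h_j=\mathbb E(\sqrt{\varrho_j}\mid D,\theta)$. Then
$$\int\sqrt{dP_0\,dP_1}=\mathbb E\prod_jh_j\ge\exp\Big(\sum_j\mathbb E\log h_j\Big). \tag{8}$$

We now fix a cell and drop its index. The posterior of its bit is proportional to the likelihood, so
$$\mathbb E(X\mid D)=1,\qquad \mathbb E(W\mid\text{first-period data})=1. \tag{9}$$

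Given $\theta$, each visit multiplies the likelihood ratio by $e^{vz-v^2/2}$. Here $z$ is a fresh standard normal variable and $v$ is predictable, with $|v|\le a$. The square and the reciprocal of this factor both have conditional mean $e^{v^2}\le e^{a^2}$. Stopping after a fixed number of visits gives
$$\mathbb E(W^2;N<\tau)\le e^{\tau a^2},\qquad \mathbb E(X^{-1};N<\tau,\ N'<\tau)\le e^{2\tau a^2}. \tag{10}$$

**Step 2: light cells.** If $N'\ge\tau$, we keep only the term $j\notin A$ in $h$ and use $\log(1-\pi)\ge-2\pi$. If $N'<\tau$, we use Jensen's inequality and $0\le\phi(w)-\log(1-\pi)\le2\pi w$. Together these give
$$\log h\ge\tfrac12\{\phi(W)-\phi(X)\}-2\pi\mathbf 1\{N'\ge\tau\}-\pi^2(W+X^{-1})\mathbf 1\{N'<\tau\}.$$
Recall that $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$. By (9) and (10),
$$\mathbb E\{\phi(X);N<\tau\}\le0,\qquad \mathbb E\{\phi(W);N<\tau\}\ge-\pi^2e^{\tau a^2}.$$
Using (9) and (10) once more,
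$$-\mathbb E(\log h;N<\tau)\le3\pi^2e^{2\tau a^2}+2\pi\,\mathbb P(N<\tau\le N'). \tag{11}$$

**Step 3: heavy cells.** Let $\mathbb E'$ and $\mathbb P'$ condition on $\theta$ and the first period. Here $h=1+\pi(\sqrt{W'}-1)$. Since $\mathbb E'W'=1$, we have $\mathbb E'(1-\sqrt{W'})^2=2\mathbb E'(1-\sqrt{W'})$. Hence
$$-\mathbb E'\log h\le(\pi+2\pi^2)\,\mathbb E'(1-\sqrt{W'})\le2\pi\,\mathbb E'(1-\sqrt{W'}).$$

Let $V$ be the likelihood ratio from at most the first $\lceil a^{-2}\rceil$ second-period visits. Then $\mathbb E'V=1$, and $V=W'$ unless $a^2N'>1$. Since $\sqrt V\le\frac32+\frac12(1-\sqrt V)^2$,
$$\mathbb E'(1-\sqrt{W'})\le\mathbb E'(1-\sqrt V)+\mathbb E'(\sqrt V;a^2N'>1)\le2\mathbb E'(1-\sqrt V)+\tfrac32\mathbb P'(a^2N'>1).$$
Moreover, as $a\le1$,
$$2\mathbb E'(1-\sqrt V)\le-\mathbb E'\log V\le\tfrac12a^2\,\mathbb E'\min(N',\lceil a^{-2}\rceil)\le\mathbb E'\min(1,a^2N').$$
Consequently
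$$-\mathbb E(\log h;N\ge\tau)\le5\pi\,\mathbb E\{\min(1,a^2N');N\ge\tau\}. \tag{12}$$

Since $\tau a^2\ge1$, summing (11) and (12) gives $-\sum_j\mathbb E\log h_j\le3M\pi^2e^{2\tau a^2}+5\mathbb E\Gamma$. Now apply (8) and (6). ∎

### C.2 Proof of the theorem

**Step 1: reduction to one episode.** Divide time into $K_0=\lfloor T/(3\Delta)\rfloor$ episodes of length $3\Delta$, extending the last to $T$. Episode $q$ has a change at local time $\Delta+\omega_qL$, where $1\le L\le\Delta$ and $\omega_q$ is a fair bit. There is also a change between consecutive episodes. The parameters of different episodes are independent.

Call $L$ *hard* if there is such a prior with two properties:

- the mean sequence is admissible with probability at least $1-\alpha$;
- within any one episode, under any design, the Bayes error for $\omega_q$ is at least $e^{-B/2}/4$.

The likelihood factorises over episodes, so the posterior of the bits is a product measure. Its $q$th factor depends only on data up to episode $q$. Given the earlier episodes, the larger of that factor's two probabilities has mean at most $1-e^{-B/2}/4$. By successive conditioning, all bits are recovered with probability at most
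$$\exp(-K_0e^{-B/2}/4)\le\exp(-\sqrt\alpha/80)<1-2\alpha .$$
Here we used $K_0\ge T/(6\Delta)$, $T\ge3\Delta$, the definition of $B_\alpha$, and $\alpha\le\alpha_0$.

An estimator with $\widehat K=K$ and all errors below $L/2$ recovers every bit. So if $L$ is hard, the conclusion of the theorem holds for every $\epsilon\le L/2$.

**Step 2: constant jumps.** Remove the measurement error. In each episode let the mean change from $0$ to $\kappa$. Each curve then supplies one normal variable, and the divergence in (6) is $L\kappa^2/2$. Thus
$$L\kappa^2\le B\quad\Longrightarrow\quad L\text{ is hard}. \tag{13}$$

**Step 3: a prior that hides the scale of the jump.** Now remove the functional noise instead. Let $\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(r,d)$ is small. Put
$$\ell=\log(1/\kappa),\qquad S=\lfloor\ell/(8+20r/d)\rfloor,\qquad \bar\kappa^2=2\kappa^2/\|\psi\|_2^2 .$$
Choose a $d$th power $M$ with $B2^{5S}\le M\le2^dB2^{5S}$. For the $S$ scales $3S<s\le4S$, set
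$$\pi_s=2^{-s},\qquad a_s^2=\bar\kappa^22^s,\qquad \tau_s=S/(4a_s^2).$$

In episode $q$, the mean before the change is
$$\frac{(-1)^q}{2}+\sum_s\sum_ja_s\theta_{s,j}\psi_j,$$
with independent fair bits $\theta_{s,j}$. At the change, one scale $s$ is drawn uniformly. Each bit of that scale is then flipped independently with probability $\pi_s$.

We check admissibility. Since $B^{r/d}\le\kappa^{-1/2}$,
$$M^{r/d}\sum_sa_s\le2^{r+2}\,\bar\kappa\,B^{r/d}\,2^{S(2+5r/d)}\lesssim\kappa^{1/4}.$$
For small $\kappa_0$, (7) applies and the perturbations lie in $[0,1/8]$. So the means are bounded by one, and the jumps between episodes exceed $\kappa$.

A jump within an episode has norm at least $\kappa$ if at least $\pi_sM/2$ bits are flipped. As $\pi_sM\ge B2^S\ge8B$, Chernoff's bound shows that this fails in some episode with probability at most $K_0e^{-B}\le\alpha$.

Apply Lemma 4 given $s$ and the bits of the other scales, and write $\Gamma_s$ for the resulting $\Gamma$. Under $\omega=1$, the unconditional law of the counts $(N_j,N_j')$ is the same for every $s$, because the change has not yet happened. Also
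$$6M\pi_s^2e^{2\tau_sa_s^2}\le6\cdot2^dB(\sqrt e/2)^S\le B/4 .$$
By Jensen's inequality, $L$ is therefore hard if $S^{-1}\sum_s\Gamma_s\le B/40$ for all possible counts.

**Step 4: averaging over scales.** The $\tau_s$ are geometric with ratio $1/2$, so $\sum_s\tau_s\mathbf 1\{\tau_s\le N\}\le2N$ for every $N\ge0$. We have $\pi_s=4\bar\kappa^2\tau_s/S$ and $\sum_j(N_j+N_j')\le2n\Delta$. Hence
$$\frac1S\sum_s\Gamma_s\le\frac1S\sum_s\pi_s\sum_j\mathbf 1\{N_j+N_j'\ge\tau_s\}\le\frac{16\bar\kappa^2n\Delta}{S^2}. \tag{14}$$

Next fix $\lambda\ge e$. The pairs $(s,j)$ with $a_s^2N_j'\le1/\lambda$ contribute at most $1/\lambda$ times the right side of (14). For each $j$, the other pairs satisfy
$$\sum_{s:\,a_s^2N_j'>1/\lambda}\pi_s\min(1,a_s^2N_j')=\bar\kappa^2\sum_{s:\,a_s^{-2}<\lambda N_j'}\min(a_s^{-2},N_j')\le\bar\kappa^2N_j'(3+\log_2\lambda).$$
Since $\sum_jN_j'=nL$,
$$\frac1S\sum_s\Gamma_s\le\frac{16\bar\kappa^2n\Delta}{\lambda S^2}+\frac{5\bar\kappa^2nL\log\lambda}{S}. \tag{15}$$

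Now $S\asymp\ell$ and $\Delta=Bm$. By (14) and (15), there is $c_1\in(0,1]$ such that, for $\kappa\le\kappa_0$, an integer $L\in[1,\Delta]$ is hard under either of the conditions
$$n\kappa^2m\le c_1\ell^2, \tag{16}$$
$$n\kappa^2m\le c_1\lambda\ell^2\ \text{ and }\ n\kappa^2L\log\lambda\le c_1B\ell\quad\text{for some }\lambda\ge e. \tag{17}$$

**Step 5: the case $R(\kappa)\le c$.** If $\kappa^2m\le1$, then $L=\Delta$ is hard by (13).

Otherwise $m>1$, and for $c\le1/2$ we have $n\kappa^2m\le2c\log^2m$. As $\log^2m\le3\sqrt m$, this gives $\kappa^2\le6c\,m^{-1/2}$. For small $c$, it follows that $\kappa\le\kappa_0$ and $\log m\le4\ell$. So (16) holds, and $L=\Delta$ is again hard.

**Step 6: the case $R=R(\kappa)\ge e$.** Here $m\ge e$. Put $\chi=\log m/(n\log R)$, so that $\mathcal E(\kappa)=B\kappa^{-2}(1+\chi)\le\Delta/R\le\Delta$. Let $C_2$ be a large constant.

If $\chi\le C_2$, take $L=\lfloor B/\kappa^2\rfloor\ge1$ in (13).

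If $\chi>C_2$, then $n\le\log m$, $R\le m^{1/C_2}$ and $m\ge e^{C_2}$. Hence $n\kappa^2m\le2R\log^2m$. For large $C_2$, this implies $\kappa^2\le m^{-1/2}\le\kappa_0^2$, and so $\log m\le4\ell$. Condition (17) then holds with
$$\lambda=32R/c_1,\qquad L=\lfloor c_2B\kappa^{-2}\chi\rfloor,$$
where $c_2\in(0,1]$ depends only on $c_1$. Taking $C_2\ge1/c_2$ ensures $L\ge1$.

In both cases $L$ is hard and $L\gtrsim\mathcal E(\kappa)$. ∎

## D Additional Technical Results

### D.1 Proof of Proposition 1

Remove the functional noise.

**a.** We use a two-sample form of Ingster's random-sign argument (Ingster and Suslina, 2003). Put $a=\kappa/\|\psi\|_2$, and choose a $d$th power $M\asymp\kappa^{-d/r}$ with $a\le c_\psi M^{-r/d}$. Let $N_j$ and $N_j'$ count the visits to cell $j$ during $(0,\Delta]$ and $(\Delta,2\Delta]$. The set $\mathcal C$ of cells with $\mathbb E(N_j+N_j')\le4n\Delta/M$ has at least $M/2$ elements.

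Let the mean be $a\sum_{j\in\mathcal C}\theta_j\psi_j$ in the first period, $a\sum_{j\in\mathcal C}\theta_j'\psi_j$ in the second, and $1$ afterwards. The $\theta_j$ are independent fair signs. Let $P_\pm$ be the law of the data when $\theta'=\pm\theta$, and $P_*$ its law when $\theta'$ is an independent copy of $\theta$. Both $P_+$ and $P_-$ are mixtures of admissible models, with $K=1$ and $K=2$ respectively.

Let $\beta_j=a\sum\psi_j(x_{t,i})y_{t,i}$, summed over the first period, and define $\beta_j'$ from the second. Given the grids, all three laws are products over cells, and
$$\frac{dP_\pm}{dP_*}=\prod_{j\in\mathcal C}(1\pm\tanh\beta_j\tanh\beta_j').$$

Under $P_*$ and given the grids, $\beta_j$ and $\beta_j'$ are independent. The mean of $\tanh^2\beta_j$ is at most $\min(1,a^2N_j+a^4N_j^2)\le2a^2N_j$, and likewise for $\beta_j'$. Bound the Kullback–Leibler divergence in each cell by the $\chi^2$ divergence. Since $N_j$ and $N_j'$ are independent,
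$$\mathrm{KL}(P_\pm\|P_*)\le4a^4\sum_{j\in\mathcal C}\mathbb EN_j\,\mathbb EN_j'\le16a^4n^2\Delta^2/M\lesssim c^2 .$$
For small $c$, Pinsker's inequality bounds the total variation distance between $P_+$ and $P_-$ by $1/2$. The claim follows.

**b.** Choose a $d$th power $M\asymp\kappa^{-2d/(2r+d)}$ with $a=\kappa\sqrt M/\|\psi\|_2\le c_\psi M^{-r/d}$. Some cell $j$ meets the grid with probability at most $n/M\le1/2$. Compare the zero mean sequence with one that changes to $a\psi_j$ at time $\Delta$. Their total variation distance is at most $1/2$. ∎

### D.2 Proof of Theorem 3

**a.** Since $p<2$, the series $\sum_jj^{-2/p}\log(2j)$ converges. Thus $w_j\ge c_pj^{-2/p}\log(2j)$, and (3) holds for large $C_u$.

For the $k$th jump, put $v=\kappa_k\{1+\log(1/\gamma)\}^{-1/p}$. For large $C_{\rm SNR}$ we have $v\ge10u_1$ and $(2/v)^p\le b$. As in (5),
$$\sum_{j\le b}\mathbb P(|g_j|^p\ge jv^p)\ge\kappa_k^p/v^p-1=\log(1/\gamma).$$
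These events are independent, so at least one occurs with probability at least $1-\gamma$. In that case $Q\ge c_pv^2\log2\gtrsim\kappa_k^2$. Use this bound and $\bar w\le1$ in place of Lemma 3. Steps 2–4 of Appendix A then apply with $L_k=\lceil C'\kappa_k^{-2}\rceil$.

**b.** Choose a $d$th power $M\asymp\kappa^{-d/(r+d/p)}$ with $a=\kappa M^{1/p}/\|\psi\|_p\le c_\psi M^{-r/d}$. Then $M/a^2\asymp\kappa^{-(2r+d)/(r+d/p)}$. Apply Lemma 4 with
$$f_0=0,\qquad L=\Delta,\qquad \pi=3/M,\qquad \tau a^2=\tfrac14\log M .$$
We have $6M\pi^2e^{2\tau a^2}=54M^{-1/2}$ and $\Gamma\le24n\Delta a^2/(M\log M)\lesssim c$. For small $c$, the Bayes error is therefore at least $1/5$. The mean sequence is admissible unless $A$ is empty, which has probability at most $e^{-3}$. Finally, $1/5-e^{-3}>1/8$. ∎

## E Common Stationary Processes

Let $(Y_t)$ be a centred stationary causal function of i.i.d. innovations. Let $Y_h^*$ be $Y_h$ with the innovation at time zero resampled, and put $\Theta=\sum_{h\ge0}\{\mathbb E(Y_h-Y_h^*)^2\}^{1/2}$.

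Following Wu (2005), write $Y_t=\sum_{h\ge0}\mathcal P_{t-h}Y_t$, where $\mathcal P_s$ is the martingale difference projection at time $s$. Then $\mathbb E(\mathcal P_{t-h}Y_t)^2\le\mathbb E(Y_h-Y_h^*)^2$. Doob's inequality for each $h$, followed by Minkowski's inequality, gives
$$\mathbb E\max_{s<v\le s'}\Big|\sum_{t=s+1}^vY_t\Big|^2\le4\Theta^2(s'-s).$$

Apply this separately to $\xi_t(x)$ and $\delta_{t,i}$. Assumption 1**c** and **d** of Madrid Padilla et al. (2022) bound both values of $\Theta$ uniformly in $x$ and $i$. They also bound the second moment of $U_{t,i}=\sup_x|\xi_t(x)|+|\delta_{t,i}|$. Centred noise satisfying their conditions therefore satisfies our Assumption 1**b** and **c**.
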